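\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for Two-Period Oscillations\\ in Cournot Games with Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear Cournot game with non-negative outputs, simultaneous best responses approach either the Nash equilibrium or a two-period oscillation. We ask when this remains true, for all costs and initial outputs, if each firm keeps a fixed weight on its previous output. For a common weight $\beta$, it is true if and only if $\lambda\beta(1-\beta)<2(1+\beta^2)$, where $\lambda$ is the largest eigenvalue of the substitution matrix. With homogeneous products, it is therefore true for every common weight exactly when there are at most ten firms. Equality of the weights is essential. If two different weights are allowed, however close, the worst-case threshold over markets with differentiated products drops to the value at which convergence to the equilibrium is lost. With homogeneous products and individual weights, we give a five-firm game in which almost no trajectory approaches an equilibrium or a two-period oscillation. This cannot happen with three firms, and we leave the case of four open.
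\end{abstract}

\section{Introduction}

In a Cournot game~\cite{cournot}, each of $n$ firms selects a quantity, and prices fall as supply grows. A classical model of how such a market evolves lets all firms best respond, at the same time, to the quantities of the last round. For linear demand and a homogeneous product, Theocharis~\cite{theocharis} observed that the equilibrium is unstable once four firms are active. C\'anovas, Puu and Ru\'iz~\cite{canovas} found that the non-negativity of outputs can turn this instability into an oscillation of period two. Liu, Lu, Shan and Wang~\cite{liu} showed that nothing else happens: for any number of firms and any costs, the limit is the equilibrium or a two-period oscillation.

Firms seldom move all the way to a best response. In the partial adjustment model~\cite{fisher,mcmanus}, firm $i$ puts a weight $\beta_i$ on its previous output and the remaining weight on its best response. Liu et al.\ remark in their conclusion, without proof, that their bound on the period carries over to such averages. In general it does not. If eleven firms have zero costs and weight $1/2$, and the price is $80$ minus total output, then they can all produce
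\[
4,\ 12,\ 6,\ 8,\ 4,\ 12,\ 6,\ 8,\ \dots
\]
Indeed, longer cycles and chaos are known to occur in low-dimensional models of partial adjustment~\cite{bcks,bischi}. It is also known that enough inertia forces convergence to the equilibrium. Neither fact says what happens in between, where the equilibrium is unstable and unequal costs make the dynamics $n$-dimensional. This leads to the following question.
\begin{quote}
{\em For which markets and which weights does the period-two theorem survive inertia, whatever the costs?}
\end{quote}

We study it for linear demand with homogeneous or differentiated products. The intensity of competition is measured by the largest eigenvalue $\lambda$ of the substitution matrix, which is $n-1$ for homogeneous products. Our results are the following.
\begin{itemize}
\item For every market and every common weight $\beta$, the period-two theorem holds if and only if $\lambda\beta(1-\beta)<2(1+\beta^2)$ (Theorem~\ref{thm:common}). Below this threshold, convergence is geometric. Strictly above it, some costs give chaos. For homogeneous products, the period-two theorem holds for every common weight if and only if $n\le10$.
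\item Suppose that firms may use either of two weights $\beta<\beta'$. The threshold for $\lambda$, taken over all markets with differentiated products, is then exactly $2(1+\beta)/(1-\beta)$, however close $\beta'$ is to $\beta$ (Theorem~\ref{thm:two}). Below it, all trajectories converge to the equilibrium. Thus the whole range in which oscillations occur but must have period two disappears. For $\beta=0$, the threshold falls from $\infty$ to $2$.
\item For homogeneous products, the failure can affect almost every initial state, on an open set of costs and weights. This happens around a game with eleven identical firms, and with only five firms when one of them is slow (Theorem~\ref{thm:typical}). For individual weights the period-two theorem holds with three firms. We do not decide the case of four.
\end{itemize}

\subsection{Related work}

The effect of adjustment speeds on the stability of the Cournot equilibrium was studied by Fisher~\cite{fisher} and by McManus and Quandt~\cite{mcmanus}. Bischi, Chiarella, Kopel and Szidarovszky~\cite{bcks} and Bischi and Lamantia~\cite{bischi} examined global dynamics under production constraints. They worked with maps of the line or the plane and found border collision bifurcations and complex attractors. For identical firms our model reduces to a skew tent map, whose behavior is classical~\cite{ito}, and the necessity part of Theorem~\ref{thm:common} is an application of that theory. The new part is sufficiency: with a common weight, no choice of costs produces a longer period before this one-dimensional example does.

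Period-two theorems for symmetric networks with parallel updates go back to Goles and Olivos~\cite{goles}, and to Marcus and Westervelt~\cite{marcus} for continuous states. In that literature inertia appears as a leak term. For leaky networks, Chen and Aihara~\cite{chen} gave conditions for chaos and for convergence to a fixed point, and Wang et al.~\cite{wang} gave conditions for the absence of cycles. Lemma~\ref{lem:nash} is a version of these known convergence results. Our energy function extends that of~\cite{goles,marcus} to the leaky case, in a range where two-period oscillations are present.

We borrow two further techniques. Adding optimality inequalities from different rounds with unequal coefficients is the idea behind Zames--Falb multipliers~\cite{zames}. Deriving geometric convergence from a polyhedral error bound follows Luo and Tseng~\cite{luo}. The argument of Liu et al.~\cite{liu} relies on the update map reversing the coordinatewise order, and this property is lost as soon as a weight is positive.

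\section{Preliminaries}

There are $n$ firms. Firm $i$ produces $q_i\ge0$ at unit cost $c_i\ge0$ and sells at the price
\[
p_i=A-q_i-\sum_{j}W_{ij}q_j ,
\]
where $A>0$. The \emph{substitution matrix} $W$ is symmetric and non-negative, has zero diagonal, and is such that $I+W$ is positive semidefinite. This is the usual linear demand system for substitutes~\cite{singh}. We call such a matrix a \emph{market} and write $\lambda$ for its largest eigenvalue. \emph{Homogeneous products}, the setting of~\cite{liu}, correspond to $W=J-I$, where $J$ is the all-ones matrix.

Put $a_i=A-c_i$. Every $a\in\mathbb R^n$ arises from some $A$ and some costs. We call $a-Wq$ the vector of \emph{margins} at $q$. Writing $z_+$ for the coordinatewise positive part of $z$, the vector of best responses to $q$ is
\[
R(q)=\tfrac12(a-Wq)_+ .
\]
Firm $i$ has a \emph{weight} $\beta_i\in[0,1)$, and all firms update at once:
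\begin{equation}\label{eq:update}
q_i^{t+1}=F_i(q^t):=\beta_iq_i^t+(1-\beta_i)R_i(q^t).
\end{equation}
The map $F$ is defined on all of $\mathbb R^n$, and it is continuous and piecewise affine. Trajectories start from $q^0\ge0$. They are bounded, since $0\le q_i^t\le\max\{q_i^0,A/2\}$.

The fixed points of $F$ are the Nash equilibria. They are the minimizers over $q\ge0$ of the potential~\cite{monderer}
\[
\Phi(q)=h(q)+\tfrac12\ip{q}{Wq},\qquad\text{where } h(q)=\|q\|^2-\ip{a}{q}.
\]
Since $\Phi$ is strongly convex, there is exactly one equilibrium. A \emph{two-period oscillation} is a pair of distinct points exchanged by $F$.

\begin{definition}[Period-two property]
A trajectory \emph{settles} if both $(q^{2t})$ and $(q^{2t+1})$ converge, that is, if it approaches the equilibrium or a two-period oscillation. A market with given weights has the \emph{period-two property} if every trajectory settles, for every $A$ and all costs.
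\end{definition}

\section{Periodic Oscillation}

We begin with a common weight $\beta$, and we put $\alpha=1-\beta$. The main step is to find an energy that decreases along trajectories. We define it on two consecutive best responses, rather than on the outputs. Let
\[
E(u,v)=(1+\beta)\bigl(h(u)+h(v)\bigr)+\ip{u}{Wv}+\frac\beta2\bigl(\ip{u}{Wu}+\ip{v}{Wv}\bigr),
\qquad
\kappa=\frac{1+\beta^2}{1-\beta}-\frac{\beta\lambda}{2}.
\]

\begin{lemma}\label{lem:energy}
Suppose that all weights equal $\beta$, and let $y^t=R(q^t)$. Then
\[
E(y^{t+1},y^{t+2})\le E(y^t,y^{t+1})-\kappa\|y^{t+2}-y^t\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $R(q)$ minimizes $h(y)+\ip{Wq}{y}$ over $y\ge0$, and this function has Hessian $2I$. Hence, for all $y\ge0$,
\[
h(R(q))+\ip{Wq}{R(q)}+\|y-R(q)\|^2\le h(y)+\ip{Wq}{y}.
\]
Let $d=y^{t+2}-y^t$ and $H=h(y^{t+2})-h(y^t)$. Taking $(q,y)=(q^{t+2},y^t)$ and $(q,y)=(q^t,y^{t+2})$ gives
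\[
H+\ip{Wq^{t+2}}{d}\le-\|d\|^2
\qquad\text{and}\qquad
-H-\ip{Wq^{t}}{d}\le-\|d\|^2 .
\]
We add $\beta^2$ times the second inequality to the first. By Eq.~\eqref{eq:update},
\begin{equation}\label{eq:twostep}
q^{t+2}-\beta^2q^t=\alpha(y^{t+1}+\beta y^t),
\end{equation}
so the outputs drop out. After division by $\alpha$ we obtain
\begin{equation}\label{eq:key}
(1+\beta)H+\ip{Wy^{t+1}}{d}+\beta\ip{Wy^t}{d}\le-\frac{1+\beta^2}{1-\beta}\|d\|^2 .
\end{equation}
Since $W$ is symmetric, $E(y^{t+1},y^{t+2})-E(y^t,y^{t+1})$ equals the left side of Eq.~\eqref{eq:key} plus $\frac\beta2\ip{d}{Wd}$. The last term is at most $\frac{\beta\lambda}{2}\|d\|^2$.
\end{proof}

Assume now that $\kappa>0$. Define
\[
\rho(q)=F^2(q)-q,\qquad Z=\{q:\rho(q)=0\},\qquad
V(q)=E\bigl(R(q),R(F(q))\bigr)+\frac\kappa\alpha\|\rho(q)\|^2 .
\]
With $d$ as above, we have $\rho(q^{t+1})=\beta\rho(q^t)+\alpha d$. By convexity, $\|\rho(q^{t+1})\|^2\le\beta\|\rho(q^t)\|^2+\alpha\|d\|^2$. Together with Lemma~\ref{lem:energy}, this gives
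\begin{equation}\label{eq:descent}
V(q^{t+1})\le V(q^t)-\kappa\|\rho(q^t)\|^2 .
\end{equation}

The set $Z$ may contain a continuum of oscillations~\cite{liu}, so we still have to exclude an endless drift along it. Cover $\mathbb R^n$ by finitely many closed convex polyhedra on each of which $\rho$ is affine, and call them \emph{cells}.

\begin{lemma}\label{lem:error}
Suppose that all weights equal $\beta$ and that $\kappa>0$. There is a constant $L$ such that $|V(q)-V(q^*)|\le L\|\rho(q)\|^2$ whenever $q^*\in Z$ and $q$ lie in a common cell.
\end{lemma}

\begin{proof}
We first show that there is a constant $L_1$ with
\begin{equation}\label{eq:flat}
|V(q)-V(\bar q)|\le L_1\|q-\bar q\|^2\qquad\text{for all } q\in\mathbb R^n,\ \bar q\in Z .
\end{equation}
Let $\bar u=R(\bar q)$ and $\bar v=R(F(\bar q))$. The function $E$ is quadratic, the maps $R$, $F$ and $\rho$ are Lipschitz, and $\rho(\bar q)=0$. So it suffices to bound the first-order terms in the expansion of $E$ at $(\bar u,\bar v)$.

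Let $z$ and $\bar z$ be the margins at $q$ and $\bar q$. Eq.~\eqref{eq:twostep} gives $(1+\beta)\bar q=\bar v+\beta\bar u$, and therefore
\[
\nabla_uE(\bar u,\bar v)=(1+\beta)(2\bar u-a)+W(\bar v+\beta\bar u)=(1+\beta)(-\bar z)_+ .
\]
Since $(-\bar z)_+$ is orthogonal to $\bar u$, the first-order term in $u$ is
\[
\ip{\nabla_uE(\bar u,\bar v)}{R(q)-\bar u}=\frac{1+\beta}{2}\sum_i(-\bar z_i)_+(z_i)_+ .
\]
The $i$-th summand lies between $0$ and $(z_i-\bar z_i)^2$. The term in $v$ is handled in the same way, with $F(q)$ and $F(\bar q)\in Z$ in place of $q$ and $\bar q$. This proves Eq.~\eqref{eq:flat}.

Now let $P$ be a cell containing $q$ and $q^*$. The set $Z\cap P$ is a non-empty polyhedron. By Eq.~\eqref{eq:flat}, $V$ has derivative zero along each segment in it, so $V$ is constant there. Hoffman's theorem~\cite{hoffman} says that the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. It provides $\bar q\in Z\cap P$ with $\|q-\bar q\|\le L_P\|\rho(q)\|$, where $L_P$ does not depend on $q$. Since $V(\bar q)=V(q^*)$, we may take $L=L_1\max_PL_P^2$.
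\end{proof}

Our first theorem shows that the condition $\kappa>0$ is exact in every market.

\begin{theorem}\label{thm:common}
A market with a common weight $\beta\in[0,1)$ has the period-two property if and only if
\begin{equation}\label{eq:threshold}
\lambda\beta(1-\beta)<2(1+\beta^2).
\end{equation}
More precisely:
\begin{enumerate}
\item If Eq.~\eqref{eq:threshold} holds, every trajectory settles at a geometric rate.
\item If its two sides are equal, some costs admit oscillations of least period four.
\item If its left side is larger, some costs admit an invariant segment on which $F$ has positive topological entropy and oscillations of infinitely many periods.
\end{enumerate}
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:threshold} is equivalent to $\kappa>0$.

\paragraph{Case 1: $\kappa>0$.}
The trajectory is bounded, so Eq.~\eqref{eq:descent} shows that $V(q^t)$ decreases to a limit $V^*$ and that $\rho(q^t)\to0$. Every limit point $q^*$ thus lies in $Z$ and has $V(q^*)=V^*$. For large $t$, the point $q^t$ lies in a cell that is visited infinitely often, and such a cell contains a limit point. With $e_t=V(q^t)-V^*\ge0$, Lemma~\ref{lem:error} and Eq.~\eqref{eq:descent} give
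\[
e_{t+1}\le e_t\le L\|\rho(q^t)\|^2\le\frac L\kappa(e_t-e_{t+1}).
\]
Hence $e_{t+1}\le\frac{L}{L+\kappa}e_t$ for large $t$. Since $\|q^{t+2}-q^t\|^2\le e_t/\kappa$, the even and odd subsequences converge geometrically.

\paragraph{Case 2: $\kappa\le0$.}
Let $\pi\ge0$ be a Perron eigenvector of $W$, and take $a=\pi$. For homogeneous products this means equal costs. Since $R(s\pi)=\frac12(1-\lambda s)_+\pi$, the line through $\pi$ is invariant. In the coordinate $\xi=(1-\lambda s)/\alpha$, the update becomes the skew tent map
\[
g(\xi)=\begin{cases}1+\beta\xi,&\xi\le0,\\ 1-b\xi,&\xi\ge0,\end{cases}
\qquad b=\frac{\alpha\lambda}{2}-\beta .
\]
We have $1-b\beta=\alpha\kappa\le0$, so $b>1$. The interval $[1-b,1]$ is mapped into itself, and its points correspond to non-negative outputs. It contains the two-period oscillation
\begin{equation}\label{eq:cycle}
\xi_-=\frac{1-b}{1+b\beta}<0<\xi_+=\frac{1+\beta}{1+b\beta},
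\end{equation}
near which $g^2$ is affine with slope $-b\beta$. If $\kappa=0$, this slope is $-1$, and all other points close to $\xi_+$ have least period four.

Suppose that $\kappa<0$, so that $b\beta>1$. Let $I_-=[1-b,0]$ and $I_+=[0,1]$. Then $g(I_+)=I_-\cup I_+$ and $g(I_-)=[1+\beta-b\beta,1]$. If $b\beta\ge1+\beta$, then $g^2$ maps each of $I_-$ and $I_+$ onto their union, so $g^{2k}$ has at least $2^k$ monotone branches. If $b\beta<1+\beta$, no orbit visits $I_-$ twice in a row. Every slope of $g^2$ is then $-b\beta$ or $b^2$, so $g^{2k}$ has at least $(b\beta)^k$ monotone branches.

The entropy of a piecewise monotone interval map is the exponential growth rate of the number of monotone branches of its iterates. Moreover, a continuous interval map with positive entropy has cycles of infinitely many periods. Both facts can be found in~\cite[Chapter~4]{alm}, and they finish the proof.
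\end{proof}

\begin{corollary}\label{cor:ten}
With homogeneous products, the period-two property holds for every common weight if and only if $n\le10$. For $n\ge11$, it fails exactly when
\[
\left|\beta-\frac{n-1}{2(n+1)}\right|\le\frac{\sqrt{n^2-10n-7}}{2(n+1)} .
\]
For $n=11$, this is the interval $1/3\le\beta\le1/2$.
\end{corollary}

\begin{proof}
For $\lambda=n-1$, Eq.~\eqref{eq:threshold} reads $(n+1)\beta^2-(n-1)\beta+2>0$. The discriminant is $n^2-10n-7$, which is negative exactly for $n\le10$. For $n\ge11$, both roots lie in $(0,1)$.
\end{proof}

We turn to individual weights. The cancellation in Eq.~\eqref{eq:twostep} is no longer available. What remains is the familiar descent of the potential (compare~\cite{wang}).

\begin{lemma}\label{lem:nash}
If the matrix $G=\diag\bigl(\frac{1+\beta_i}{1-\beta_i}\bigr)-\frac12W$ is positive definite, then every trajectory converges to the equilibrium.
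\end{lemma}

\begin{proof}
Let $q\ge0$ have margins $z$, and let $e=F(q)-q$. Then $\partial_i\Phi(q)=2q_i-z_i$. For either sign of $z_i$,
\[
(2q_i-z_i)(R_i(q)-q_i)\le-2(R_i(q)-q_i)^2 .
\]
It follows that
\[
\Phi(q+e)-\Phi(q)\le-\sum_i\frac{2e_i^2}{1-\beta_i}+\|e\|^2+\frac12\ip{e}{We}=-\ip{e}{Ge}.
\]
Hence $q^{t+1}-q^t\to0$, and every limit point is the unique fixed point of $F$.
\end{proof}

For a non-empty set $\mathcal B\subseteq[0,1)$, let $\lambda^*(\mathcal B)$ be the infimum of $\lambda$ over all markets, with any number of firms, that lack the period-two property for some choice of weights from $\mathcal B$. Every $\lambda\ge0$ occurs in a market of the form $\frac{\lambda}{n-1}(J-I)$ with $n$ large. So Theorem~\ref{thm:common} gives
\[
\lambda^*(\{\beta\})=\frac{2(1+\beta^2)}{\beta(1-\beta)},
\]
which is $\infty$ for $\beta=0$. One might expect nearly equal weights to give nearly this value. The next theorem shows instead that a second weight leaves only the range covered by Lemma~\ref{lem:nash}.

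\begin{theorem}\label{thm:two}
If $\mathcal B$ has at least two elements and $\underline\beta=\inf\mathcal B$, then
\[
\lambda^*(\mathcal B)=\frac{2(1+\underline\beta)}{1-\underline\beta}.
\]
\end{theorem}

For example, $\lambda^*(\{0.1\})=202/9$, whereas $\lambda^*(\{0.1,\,0.1001\})=22/9$. The value $2(1+\beta)/(1-\beta)$ is also where convergence to the equilibrium is lost under the common weight $\beta$: above it we have $b>1$, and Eq.~\eqref{eq:cycle} gives an oscillation.

The proof takes two groups of firms that are each on the verge of oscillating. We link them through two further groups with different weights, so that they influence each other unequally. A direct link cancels the symmetric part of this influence, and what is left is a rotation.

\begin{proof}
If $\lambda<2(1+\underline\beta)/(1-\underline\beta)$, then Lemma~\ref{lem:nash} applies. This proves the lower bound.

For the upper bound, fix $\beta<\beta'$ in $\mathcal B$, put $\alpha=1-\beta$ and $\lambda_0=2(1+\beta)/\alpha$, and let $\lambda_1>\lambda_0$. We construct a market with $\lambda<\lambda_1$, weights in $\{\beta,\beta'\}$, and a trajectory that does not settle. This suffices, because $\beta$ can be chosen equal or arbitrarily close to $\underline\beta$.

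\paragraph{Step 1: four types of firms.}
Let
\[
B=\begin{bmatrix}\beta&0\\0&\beta'\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
C=(I-B)(I+B)^{-1}.
\]
For $\omega\in[0,1)$ and $\tau\in\mathbb R$, define
\[
K=\tfrac12(I-B)(2I+2B+\omega\Sigma B)^{-1},\qquad N=\tfrac12(K+K^{\mathsf T})-\tau I .
\]
With $\delta=4(1+\beta)(1+\beta')-\omega^2\beta\beta'>0$, we have
\[
K_{12}=-\frac{\omega\beta'(1-\beta)}{2\delta},\qquad K_{21}=-\frac{\omega\beta(1-\beta')}{2\delta}.
\]
So the off-diagonal entries of $N$ are non-positive, and
\begin{equation}\label{eq:rotation}
K-N=\begin{bmatrix}\tau&-\nu\\ \nu&\tau\end{bmatrix},\qquad \nu=\frac{\omega(\beta'-\beta)}{4\delta}.
\end{equation}
At $\omega=\tau=0$ we have $N=C/4$. We can therefore fix small $\omega>0$ and $\tau_0>0$ with two properties. First, for $|\tau|\le\tau_0$ the matrix $N$ is invertible and both entries of $N^{-1}C\one$ exceed $3$. Second, the matrix $Y=B\bigl(B-\frac\omega2(I-B)\Sigma\bigr)$ has spectral radius less than one.

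For small $\varepsilon>0$, the symmetric matrix
\[
\widehat W=\begin{bmatrix}\lambda_0I-\varepsilon^2N&\varepsilon I\\ \varepsilon I&\omega\Sigma\end{bmatrix}
\]
is non-negative. Its eigenvalues tend to $\lambda_0,\lambda_0,\omega,-\omega$ as $\varepsilon\to0$, uniformly in $|\tau|\le\tau_0$, so we may assume that they lie in $(-1,\lambda_1)$. We study Eq.~\eqref{eq:update} with the matrix $\widehat W$ and the weights $(\beta,\beta,\beta,\beta')$, writing states as $(x,r)\in\mathbb R^2\times\mathbb R^2$. The non-zero diagonal of $\widehat W$ is removed in Step~4.

\paragraph{Step 2: a two-period oscillation.}
Let
\[
r^1=(I+B)^{-1}\one,\qquad r^0=Br^1,\qquad x^1=x^0+\varepsilon^{-1}N^{-1}C\one .
\]
Here $x^0>0$ is chosen so large that $y^0=(x^1-\beta x^0)/\alpha$ and $y^1=(x^0-\beta x^1)/\alpha$ are positive. Put $\bar q^{\,j}=(x^j,r^j)$ and $a=\widehat W\bar q^{\,0}+2(y^0,\one)$. Then $R(\bar q^{\,0})=(y^0,\one)$, which gives $F(\bar q^{\,0})=\bar q^{\,1}$.

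Since $r^1-r^0=C\one$ and $\lambda_0(x^1-x^0)=2(y^0-y^1)$, the margins at $\bar q^{\,1}$ are
\[
a-\widehat W\bar q^{\,1}=\bigl(2y^1,\ \ 2\cdot\one-N^{-1}C\one-\omega\Sigma C\one\bigr).
\]
The second block is negative. Hence $R(\bar q^{\,1})=(y^1,0)$ and $F(\bar q^{\,1})=\bar q^{\,0}$. No margin vanishes at either point, so $F$ is affine near both.

\paragraph{Step 3: rotation around the oscillation.}
Write a small deviation from the oscillation as $(u,\varepsilon v)$, and let $\eta=\varepsilon^2$. Since $\alpha\lambda_0/2=1+\beta$, one round acts by
\[
u\mapsto-u+\frac{\alpha\eta}{2}(Nu-v),\qquad
v\mapsto\begin{cases}Bv-\frac12(I-B)(u+\omega\Sigma v)&\text{near }\bar q^{\,0},\\ Bv&\text{near }\bar q^{\,1}.\end{cases}
\]
Let $M(\eta,\tau)$ be the matrix of two rounds starting near $\bar q^{\,0}$. It is polynomial in $\eta$ and $\tau$. At $\eta=0$ it is block lower triangular with diagonal blocks $I$ and $Y$, so $1$ is a semisimple eigenvalue of multiplicity two.

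Consider a corresponding eigenvector $(u,v^0)$, and let $(-u,v^1)$ be its image after one round at $\eta=0$. Then $v^0=Bv^1$ and $(2I+2B+\omega\Sigma B)v^1=-u$, so that $v^0-v^1=2Ku$. The first block of $M(\eta,\tau)(u,v^0)$ is therefore
\[
u-\alpha\eta Nu+\frac{\alpha\eta}{2}(v^0-v^1)+O(\eta^2)=u+\alpha\eta(K-N)u+O(\eta^2).
\]
The spectral projection onto the two eigenvalues near $1$ is analytic in the parameters~\cite[Chapter~II]{kato}. Its range is thus an invariant graph $v=v^0(u)+O(\eta)u$ over the $u$-plane. The upper right block of $M$ is $O(\eta)$, so on this graph $M$ acts in the coordinate $u$ as
\[
I+\alpha\eta(K-N)+O(\eta^2),
\]
uniformly in $|\tau|\le\tau_0$. By Eq.~\eqref{eq:rotation}, its eigenvalues are $1+\alpha\eta(\tau\pm\mathrm i\nu)+O(\eta^2)$, where $\nu>0$.

Fix a sufficiently small $\eta>0$. These eigenvalues are then non-real for all $|\tau|\le\tau_0$. Their modulus is less than one at $\tau=-\tau_0$ and greater than one at $\tau=\tau_0$. We choose $\tau$ so that it equals one. On the invariant plane, $M$ is now conjugate to a rotation by an angle that is not a multiple of $\pi$. A sufficiently small non-zero deviation in this plane stays forever in the regions where $F$ is affine, and it does not converge. Starting this orbit in an odd round, near $\bar q^{\,1}>0$, gives a trajectory that does not settle.

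\paragraph{Step 4: from types to firms.}
Take an integer $k\ge\lambda_1+1$ and the $k\times k$ matrix $T=(J-I)/(k-1)$. Let $W=\widehat W\otimes T$, and give the $k$ firms of each type the value $a_i$ and the weight of that type. The matrix $W$ is symmetric and non-negative, with zero diagonal. Its eigenvalues are $\mu$ and $-\mu/(k-1)$, where $\mu$ ranges over the eigenvalues of $\widehat W$, so they lie in $(-1,\lambda_1)$. Thus $W$ is a market with $\lambda<\lambda_1$. Since $T\one=\one$, the trajectory $q^t$ from Step~3 lifts to the trajectory $q^t\otimes\one$ of this market.
\end{proof}

The examples so far use specially chosen costs and initial outputs. We now return to homogeneous products and show that the failure can be typical. For this purpose we need all two-period oscillations of a game. The next lemma describes their forms for arbitrary weights, extending the description in~\cite{liu}.

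\begin{lemma}\label{lem:forms}
Let $W=J-I$. Let $q$ and $q'$ have total outputs $Q$ and $Q+\Delta$, where $\Delta\ge0$, and put $m_i=a_i-Q$. Then $F(q)=q'$ and $F(q')=q$ if and only if, for all $i$,
\begin{equation}\label{eq:forms}
q_i=\max\Bigl\{0,\ \frac{\beta_im_i}{2+\beta_i},\ m_i-\frac{2\Delta}{3+\beta_i}\Bigr\},\qquad
q_i'-q_i=(1-\beta_i)\min\Bigl\{\frac{(m_i)_+}{2+\beta_i},\ \frac{\Delta}{3+\beta_i}\Bigr\}.
\end{equation}
If every firm has positive output at the equilibrium and $\sum_i\frac{1-\beta_i}{3+\beta_i}>1$, then there is exactly one two-period oscillation. It depends continuously on the costs and the weights.
\end{lemma}

\begin{proof}
For a given total $X$, firm $i$ updates its output by $s\mapsto\beta_is+\frac{1-\beta_i}{2}(a_i-X+s)_+$. This map is a contraction of $\mathbb R$. So for given $Q$ and $\Delta$, exactly one pair $(q_i,q_i')$ satisfies the two update equations of firm $i$. We drop the index $i$ and put $\theta=(2+\beta)/(3+\beta)$. Substitution shows that the pair is the following.
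\[
\begin{array}{lllll}
\toprule
\text{range of } m& q& q'&\text{margin at } q&\text{margin at } q'\\
\midrule
m\le0&0&0&m\le0&m-\Delta\le0\\[3pt]
0\le m\le\theta\Delta&\frac{\beta m}{2+\beta}&\frac{m}{2+\beta}&\frac{2+2\beta}{2+\beta}m\ge0&m/\theta-\Delta\le0\\[5pt]
m\ge\theta\Delta&m-\frac{2\Delta}{3+\beta}&m-\frac{(1+\beta)\Delta}{3+\beta}&2m-\frac{2\Delta}{3+\beta}\ge0&2(m-\theta\Delta)\ge0\\
\bottomrule
\end{array}
\]
This is Eq.~\eqref{eq:forms}.

The formula for $q_i$ is jointly convex in $(Q,\Delta)$ and non-increasing in each variable. Hence the equation $Q=\sum_iq_i$ has a unique solution $Q(\Delta)\ge0$, which is non-increasing in $\Delta$. It is also convex, since its epigraph is the convex set $\{Q\ge\sum_iq_i\}$. The value $\Delta=0$ gives the equilibrium. Let $\Psi(\Delta)$ be the sum over $i$ of the second formula in Eq.~\eqref{eq:forms}, evaluated at $Q=Q(\Delta)$. The two-period oscillations correspond to the positive solutions of $\Psi(\Delta)=\Delta$.

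Under the additional assumptions, each $m_i=a_i-Q(\Delta)$ is concave in $\Delta$ and at most $a_i$. It is at least its value at $\Delta=0$, which is the positive equilibrium output of firm $i$. So $\Psi$ is concave and bounded, and $\Psi(\Delta)=\Delta\sum_i\frac{1-\beta_i}{3+\beta_i}$ near zero. It follows that $\Psi(\Delta)-\Delta$ has exactly one positive zero and changes sign there. Since $Q(\Delta)$ and $\Psi(\Delta)$ are continuous in $\Delta$ and the parameters, the oscillation varies continuously.
\end{proof}

\begin{theorem}\label{thm:typical}
Consider either of the following games with homogeneous products.
\begin{enumerate}
\item Eleven firms have a common cost $c<A$ and a common weight $\beta\in(1/3,1/2)$.
\item Five firms have $A=17$, costs $(0,0,0,4,4)$ and weights $(\frac17,\frac17,\frac17,\frac17,\frac{99}{100})$.
\end{enumerate}
The initial states whose trajectories settle form a set of Lebesgue measure zero. The same holds for all sufficiently close costs and weights.
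\end{theorem}

\begin{proof}
Let $D_S$ be the linear part of $F$ on the region where $S$ is the set of firms with positive margins. It is a rank-one perturbation of a diagonal matrix, which gives
\begin{align*}
\det D_S&=\prod_{i\notin S}\beta_i\prod_{i\in S}\frac{1+\beta_i}{2}\cdot\Bigl(1-\sum_{i\in S}\frac{1-\beta_i}{1+\beta_i}\Bigr),\\
\det(I+D_{[n]})&=\prod_{i}\frac{3+\beta_i}{2}\cdot\Bigl(1-\sum_{i}\frac{1-\beta_i}{3+\beta_i}\Bigr).
\end{align*}
We claim that three conditions suffice:
\begin{itemize}
\item[(a)] every $D_S$ is invertible;
\item[(b)] all equilibrium outputs are positive, and $\sum_i\frac{1-\beta_i}{3+\beta_i}>1$;
\item[(c)] no margin vanishes on the two-period oscillation, and the Jacobian of $F^2$ there has an eigenvalue of modulus greater than one.
\end{itemize}
By Lemma~\ref{lem:forms}, these conditions persist under small changes of the parameters, and $F^2$ has exactly three fixed points. By (b), $D_{[n]}$ has an eigenvalue below $-1$. So near each of the three points, $F^2$ is affine and has an eigenvalue outside the unit circle. An orbit of $F^2$ that converges to such a point must eventually lie in its stable affine subspace, which is proper and hence null. By (a), the preimage of a null set under $F$ is null. The claim follows, and it remains to check (a)--(c).

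\paragraph{When $n=11$.}
Here $\frac{1-\beta}{1+\beta}\in(\frac13,\frac12)$, so no integer multiple of it equals one. This gives (a). Each equilibrium output is $(A-c)/12$, and $11\cdot\frac{1-\beta}{3+\beta}>\frac{11}{7}$, so (b) holds. The oscillation is the one in Eq.~\eqref{eq:cycle}. Its margins are $\alpha\xi_\pm(A-c)\ne0$, and $F^2$ has the eigenvalue $-b\beta<-1$ there. This gives (c).

\paragraph{When $n=5$.}
The numbers $\frac{1-\beta_i}{1+\beta_i}$ are $\frac34,\frac34,\frac34,\frac34,\frac1{199}$, and no subfamily sums to one. This gives (a). The equilibrium is $\frac16(25,25,25,1,1)$, and $\sum_i\frac{1-\beta_i}{3+\beta_i}>\frac{12}{11}$, so (b) holds. Substitution in Eq.~\eqref{eq:update} shows that $F$ exchanges the two rows of the quantity matrix
\[
\frac1{1459}\begin{bmatrix}2143&2143&2143&598&2970\\ 7570&7570&7570&4186&3000\end{bmatrix}.
\]
All margins are positive at the first row. At the second row, they are positive for firms $1,2,3$ and negative for firms $4,5$. On the invariant subspace of deviations $(v,v,v,v_4,v_5)$, the Jacobian of $F^2$ at the first row is
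\[
M=\begin{bmatrix}-\frac57&-\frac37&-\frac37\\[2pt] 0&\frac17&0\\[2pt] 0&0&\frac{99}{100}\end{bmatrix}
\begin{bmatrix}-\frac57&-\frac37&-\frac37\\[2pt] -\frac97&\frac17&-\frac37\\[2pt] -\frac3{200}&-\frac1{200}&\frac{99}{100}\end{bmatrix}.
\]
We compute
\[
\operatorname{tr}M=\frac{53}{49}+\frac{9}{1400}+\Bigl(\frac{99}{100}\Bigr)^2>2.068,\qquad
0<\det M=\frac{99}{980}\cdot\frac{114}{175}<0.066 .
\]
Any $s_1,s_2,s_3\in[0,1]$ satisfy $s_1+s_2+s_3\le1+s_1s_2+s_3\le2+s_1s_2s_3$. If all eigenvalues of $M$ had modulus at most one, we would get $\operatorname{tr}M\le2+|\det M|$, which is false. This gives (c).
\end{proof}

For homogeneous products and $n\le3$, the period-two property holds for arbitrary weights. If all weights are zero, this follows from Theorem~\ref{thm:common}. Otherwise, the matrix $G$ in Lemma~\ref{lem:nash} is the sum of $\frac12(3I-J)$ and a non-zero, non-negative diagonal matrix. The first summand is positive semidefinite, and its kernel contains only multiples of $\one$. Hence $G$ is positive definite.

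\section{Conclusion}

We determined the intensity of competition up to which the period-two theorem for linear Cournot games survives inertia. With a common weight, an energy defined on best responses gives an exact condition in every market, and ten producers of a homogeneous product satisfy it for every weight. With two distinct weights and differentiated products, no bound on $\lambda$ guarantees period two beyond the threshold for convergence to the equilibrium.

Two questions about homogeneous products remain. With individual weights, the period-two property always holds for three firms and can fail for five, and we have not decided the case of four. We also do not know whether the discontinuity in Theorem~\ref{thm:two} needs product differentiation, that is, whether Eq.~\eqref{eq:threshold} remains sufficient for a homogeneous product when the weights are close to $\beta$ but unequal.

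\end{document}
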